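# Ollivier–Ricci Bounds in Higher-Order Networks: A Closed Form for Every Metric and Exact Evaluation in Subquartic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Park bound Ollivier–Ricci curvature from below by a closed formula that takes linear time per pair. Their theorem concerns adjacent points of an integer-valued metric and neighborhood walks with a common laziness, and its error can be 2. We strengthen it in two ways. A weighted-median formula extends the bound to every metric, every pair of points and all finitely supported measures. It takes the same time and is sharp for the data it uses. Our main result removes the error: the exact curvatures of all adjacent pairs in an $n$-vertex graph or hypergraph can be computed in expected time $O(n^{3.71})$, when the masses have polynomial denominators. The best previous bound for dense networks was $n^{4+o(1)}$. Exact mean and maximum hyperedge curvatures follow. We also show that this task is at least as hard as detecting a 4-clique.

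## I. Introduction

Ollivier–Ricci curvature (ORC) compares the distance between two points with the transport distance between their random-walk measures [1]. On graphs, Jost and Liu [2] and Bauer, Jost and Liu (BJL) [3] bounded it using the mass at the endpoints and at their common neighbors. On hypergraphs, one chooses a walk and aggregates the pairwise transport distances inside each hyperedge [4]. Each hyperedge makes all its vertices adjacent, so the underlying graph is often dense.

Kang and Park [5] proved the BJL bound for arbitrary neighborhood measures in integer-valued metrics and transferred it to hyperedges. For all adjacent pairs on $n$ vertices it costs $O(n^3)$. They also showed that it can miss the curvature by 2, although curvature lies in $[-2,1]$. The best known exact method solves one flow problem per pair [6], which costs $n^{4+o(1)}$ on dense inputs. We ask whether the hypotheses of the closed formula are needed, and whether removing its error requires quartic time.

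**Contributions.** Both answers are negative.

1. Theorem 1 is a sharp linear-time bound with no assumption on the metric, adjacency, supports or laziness. Under the hypotheses of [5] it equals their strongest closed formula.
2. Theorem 9, the main result, computes $n^2$ exact transport distances on a shared bounded integer metric in time $O(n^{3.71})$. The time per pair is therefore polynomially smaller than the size of its cost matrix.
3. Proposition 11 reduces 4-clique detection and Orthogonal Vectors to the evaluation of all edge curvatures.

We begin with the closed formula, then develop the flow algorithm behind exact evaluation. Hypergraph consequences and complexity limits come last.

## II. Related Work

**Combinatorial bounds.** The detour refinement of [5], the residual-shell bound [7] and the cycle-overlap method [8] use additional geometry to build better transport plans. They are not exact in general. Micaletto and Nigrelli [9] determine the curvature values compatible with certain local data and give fast bounds.

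**Exact and approximate transport.** Micaletto [6] expresses each curvature as one minimum cut, using Picard's closure reduction [10], and shows that one edge can encode a bipartite matching problem. For a single edge, exact evaluation needs quadratically many distance queries [11]. We avoid that barrier by sharing work between pairs.

Cuturi [12] observed that Sinkhorn iterations for many pairs form a matrix product. With [13], this gives fast additive approximations. Their cost is polynomial in the inverse error, so they do not give subquartic exact evaluation. Table I compares the guarantees.

*Table I. Worst-case cost for all adjacent pairs on $n$ vertices.*

| Method | Error | Time |
|---|---|---|
| BJL and Kang–Park [3], [5] | up to 2 | $O(n^3)$ |
| Residual shells [7] | can be a positive constant | $O(n^4)$ |
| Batched Sinkhorn [12], [13] | $\varepsilon$ | $n^{\omega(1,1,2)+o(1)}\varepsilon^{-O(1)}$ |
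| One cut per pair [6] | 0 | $n^{4+o(1)}$ |
| Theorem 9 | 0 | $O(n^{3.71})$ |

**Flow techniques.** Our algorithm adapts several known ideas. Sampling constraints and adding the violated ones is due to Clarkson [14]. Recovering witnesses from matrix products follows Seidel [15]. Lemma 6 is a form of the cut-matching game [16], [17], with fake edges as in [18].

Measuring arcs in an order built from an expander hierarchy comes from [19]. Diverting flow gradually into weak shortcuts comes from [20]. Lemma 4 follows the interior point framework of [21]. Liu [22] uses the existence of dual potentials in that framework, whereas we need to compute them. Here these ideas are combined so that most arcs are never read by an individual instance.

## III. Preliminaries

### A. Curvature and hypergraph walks

For finitely supported probability measures on a metric space $(X,d)$, let $W_1(\mu,\nu)$ be the least expected distance under a coupling. Given local measures $\mu_x$, the curvature is
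$$\kappa(x,y)=1-W_1(\mu_x,\mu_y)/d(x,y).$$
Write $N(x)$ for the points at distance one from $x$, and $a_+=\max\{a,0\}$.

Two vertices of a hypergraph $H=(V,E)$ are adjacent if they share a hyperedge, and $d$ is the resulting graph metric. The Equal-Nodes, Equal-Edges and Weighted-Edges walks [4] give a neighbor $y$ of $x$ mass proportional, respectively, to
$$1,\qquad \sum_{e\ni x,y}\frac1{|e|-1},\qquad |\{e:x,y\in e\}|.$$
The mean or maximum curvature of a hyperedge is one minus the mean or maximum of its pairwise transport distances.

**The Kang–Park bound.** Suppose that $d$ is integer-valued, $d(x,y)=1$, and $\mu_x,\mu_y$ are supported on $N(x),N(y)$. Put $\bar\alpha=1-\alpha$ and $\mu_x^\alpha=\alpha\delta_x+\bar\alpha\mu_x$. Let $p=\mu_x(y)+\mu_y(x)$. Let $m$ and $M$ be the sums of $\min\{\mu_x,\mu_y\}$ and $\max\{\mu_x,\mu_y\}$ over $N(x)\cap N(y)$. Then [5] bounds $W_1(\mu_x^\alpha,\mu_y^\alpha)$ by
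$$\Psi^\alpha=\bar\alpha(2-p-2m)+\bigl(\alpha+\bar\alpha(1-p-M)\bigr)_++\bigl(-\alpha-\bar\alpha(1-p-m)\bigr)_+ .\tag{1}$$

### B. Computational tools

We use a word RAM, and $\tilde O$ hides polylogarithmic factors. A list of rationals is *polynomially bounded* if it has a polynomial common denominator and polynomial numerators. "With high probability" allows any prescribed inverse-polynomial failure probability.

Let $\mathrm{MM}(a,b,c)$ be the time to multiply $a\times b$ and $b\times c$ matrices of polynomially bounded integers. Let $\omega(a,b,c)$ be the exponent of $\mathrm{MM}(n^a,n^b,n^c)$. This function is symmetric and convex, and [23] gives
$$\omega(1,0.4,1)<2.011,\qquad \omega(1,1,1)<2.373,\qquad \omega(1,1,3)<4.2.\tag{2}$$

We use four further results, always with polynomially bounded data.

**(T1) Static flows.** With $m$ arcs and integer capacities, an integral maximum flow and a minimum cut can be found deterministically in time $m^{1+o(1)}$, up to logarithms of the capacities [24]. In $\tilde O(m)$ time, dynamic trees [25] find the end arcs and multiplicities of the paths in a decomposition. In the same time they cancel all undirected cycles in the uncapacitated part of a flow's support.

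**(T2) Min-ratio cycles** [21, Definition 3.7 and Theorem 3.8, with a suitable step size]. A graph receives at most $m$ arcs, each with a length $\bar\ell_e>0$ and a gradient $\bar\gamma_e$. For $q,\varepsilon\in(0,1)$, a deterministic data structure maintains a real circulation $f$, which is zero on each newly inserted arc. A *step* does one of the following.

- It certifies that $|\bar\gamma\cdot\Delta|\le q\sum_e\bar\ell_e|\Delta_e|$ for every circulation $\Delta$.
- It adds to $f$ a circulation $\Delta$ with $\sum_e\bar\ell_e|\Delta_e|\le\varepsilon$ and $\bar\gamma\cdot\Delta\le-q\varepsilon$. It then reports some arcs and their flows. The lengths and gradients of those arcs may be reset.

On every unreported arc, $\bar\ell_ef_e$ is within $\varepsilon$ of its value at the last report or insertion. In $k$ steps there are at most $k/q$ reports. Each insertion, step, report and evaluation of a fixed linear cost takes amortized time $m^{o(1)}$.

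**(T3) Spanners.** Under adaptive insertions and deletions in an $N$-vertex graph, a spanner with $\tilde O(N)$ edges and polylogarithmic stretch can be maintained in polylogarithmic amortized time, with high probability [26]. Grouping lengths by powers of two gives the weighted version.

**(T4) Difference constraints.** A feasible system of $m$ difference constraints can be solved in $\tilde O(m)$ time with high probability, using negative-weight shortest paths [27].

## IV. A Closed Form for Every Metric

Let $(X,d)$ be any metric space, let $x\ne y$, and let $\mu,\nu$ be finitely supported probability measures. Put $\sigma=\mu-\nu$ and
$$r(z)=d(z,x)+d(z,y),\qquad \theta(z)=\operatorname{sgn}(\sigma(z))\,\bigl(d(z,y)-d(z,x)\bigr),$$
$$G(c)=\frac12\sum_z|\sigma(z)|\,\bigl(r(z)-|\theta(z)-c|\bigr).$$
Let $c^*$ be a median of $\theta$ with weights $|\sigma|$. It maximizes $G$. Set $\Theta=G(c^*)$. Given the distances to $x$ and $y$, weighted selection computes $\Theta$ in time linear in the support sizes.

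**Theorem 1 (Median bound).** *We have $W_1(\mu,\nu)\le\Theta$. For $\mu=\mu_x$ and $\nu=\mu_y$, this gives $\kappa(x,y)\ge1-\Theta/d(x,y)$. There is a metric $d^*$ on $X$, with the same distances to $x$ and $y$, in which equality holds for all $\mu,\nu$.*

*Proof.* Leave the common mass in place. Split $|\sigma|$ into two measures of equal mass, $\rho_1$ on $\{\theta\ge c^*\}$ and $\rho_2$ on $\{\theta\le c^*\}$. Call mass positive or negative according to the sign of $\sigma$.

Since $\sigma_+$ and $\rho_2$ have equal total mass, the positive mass of $\rho_1$ equals the negative mass of $\rho_2$. Transport the former to the latter through the hub $x$, and transport the rest through the hub $y$.

A unit of $\rho_1$ at $z$ is at distance $(r(z)-\theta(z))/2$ from its hub. For a unit of $\rho_2$ the distance is $(r(z)+\theta(z))/2$. The two masses are equal, so replacing $\theta$ by $\theta-c^*$ leaves the total unchanged. That total is $G(c^*)$.

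For sharpness, join each point to $x$ and $y$ by edges of the original lengths, and let $d^*$ be the path metric. If $\sigma(u)>0>\sigma(v)$, then
$$2d^*(u,v)=r(u)+r(v)-|\theta(u)-\theta(v)|\ge r(u)-|\theta(u)-c^*|+r(v)-|\theta(v)-c^*|.$$
Integrate against any coupling of $\sigma_+$ and $\sigma_-$. Since $W_1$ depends only on $\mu-\nu$, it is at least $\Theta$ in the metric $d^*$. ∎

**Corollary 2.** *Under the hypotheses of (1), $\Theta=\Psi^\alpha$.*

*Proof.* Here $\theta\in\{-1,0,1\}$, so only these values of $c$ matter. The exclusive neighbors, common neighbors and endpoints contribute, respectively, the three terms of
$$G(c)=\bar\alpha(2-p-m-M)\Bigl(1+\frac c2\Bigr)+\bar\alpha(M-m)\Bigl(1-\frac{|c|}2\Bigr)+\frac c2(2\alpha-\bar\alpha p).$$
Thus $G(0)$ is the first term of (1). The differences $G(1)-G(0)$ and $G(-1)-G(0)$ are the arguments of its two positive parts. At most one is positive, because $m\le M$. ∎

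Theorem 1 also covers real edge lengths, distant pairs, multistep walks and vertex-dependent laziness. By its sharpness, any better bound must use distances that involve neither $x$ nor $y$. We now show how many pairs can share that work.

## V. Flow Problems on a Shared Graph

Fix an acyclic digraph on a set $\Omega$ of $N$ vertices, given by its adjacency matrix. Its arcs have infinite capacity and are called *free*. An *instance* adds $O(N)$ *bounded* arcs with polynomially bounded integer capacities $u_e$. It also specifies terminals $s,t$ that meet no free arc. We wish to solve $Q\le N^{O(1)}$ instances.

Fix $1\le g\le N^{1/3}$. Sample each free arc independently with probability $1/g$. With high probability the sample has $O(N^2/g)$ arcs. Each instance keeps a growing set of *listed* free arcs, initially the sample.

### A. Listing arcs across cuts

A pair $(S,S')$ of disjoint vertex sets is *admissible* if no sampled arc goes from $S$ to $S'$. A *query* asks for all free arcs from $S$ to $S'$ for an admissible pair.

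**Lemma 3 (Batched queries).** *With high probability, every query has $\tilde O(gN)$ answers, and $Q$ queries can be answered together in time $\tilde O(g)\,\mathrm{MM}(N,N/g,Q)$.*

*Proof.* Let $k=\lceil Cg\ln N\rceil$ for a large constant $C$. A fixed pair with $j$ vertices and more than $kj$ arcs is admissible with probability at most $N^{-Cj}$. There are at most $(2N)^j$ pairs with $j$ vertices. Hence, with high probability, every admissible pair has average degree at most $2k$. At least half its vertices then have degree at most $4k$. Call these vertices light.

Multiply the adjacency matrix and its transpose by the $N\times Q$ indicator matrices of the query sets. This gives all degrees.

Next assign the vertices independently to $8k$ random blocks. Products restricted to one block give, for every vertex and query, the number of neighbors in that block and the sum of their labels. When the number is one, the sum identifies a neighbor. A given neighbor of a light vertex is identified with probability at least $1/2$. Thus $O(\log N)$ repetitions find all arcs at light vertices.

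The blocks can be cut into $O(k)$ pieces of size at most $N/g$. Each repetition therefore costs $O(k)\,\mathrm{MM}(N,N/g,Q)$. Delete the light vertices and repeat. Admissibility is preserved, and all queries are empty after $O(\log N)$ rounds. ∎

### B. Cuts under arc insertions

Recomputing a minimum cut after every query would be too slow. The next lemma charges for the arcs only once.

**Lemma 4 (Cuts on request).** *A network on $O(N)$ vertices receives at most $m\le N^{O(1)}$ arcs. Its capacities and a target $F$ are positive and polynomially bounded. There is an algorithm that, on each request, either stops and certifies that the maximum flow is at least $F/8$, or returns values $y(v)\in[0,1]$ with $y(s)=1$, $y(t)=0$ and*
$$\sum_{e=(v,w)}u_e\,(y(v)-y(w))_+\le F/2.\tag{3}$$
*With high probability it is correct and handles $T\ge1$ requests in total time $(m+TN)N^{o(1)}$.*

*Proof.* Scale so that $F=1$. Choose a sufficiently small inverse polynomial $\delta$, below every capacity. Put
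$$a_e(x)=\frac1{x_++\delta},\qquad b_e(x)=\frac1{(u_e-x)_++\delta},\qquad \psi_e(x)=\int_{u_e/2}^x(b_e-a_e).$$
Then $\psi_e(0)=O(\log N)$ and $\psi_e(x)\ge\operatorname{dist}(x,[0,u_e])/(2\delta)$.

Add a return arc from $t$ to $s$, with flow $f_0$. On real circulations define
$$\Phi(f)=-16m f_0+\sum_e\psi_e(f_e).$$
An ordinary arc has gradient $\gamma_e=b_e-a_e$ and length $\ell_e=a_e+b_e$, evaluated at $f_e$. The return arc has gradient $-16m$ and length $16m$. All lengths lie between $N^{-O(1)}$ and $N^{O(1)}$.

Run (T2) from $f=0$. For $\bar\gamma,\bar\ell$, use the values at the last reported flows, rounded to sufficient inverse-polynomial precision. By (T3), maintain a spanner for the lengths $\bar\ell$, with integer stretch bound $\chi$. Take $q=1/(12\chi)$ and $\varepsilon=q/10$.

*Progress.* The functions $1/a_e$ and $1/b_e$ are 1-Lipschitz. Before and during a step, $\bar\ell_ef_e$ is within $2\varepsilon$ of its last reported value. Therefore
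$$|\gamma_e-\bar\gamma_e|\le5\varepsilon\bar\ell_e,\qquad|\ell_e-\bar\ell_e|\le5\varepsilon\bar\ell_e.\tag{4}$$
Each added circulation lowers $\Phi$ by at least $q\varepsilon-5\varepsilon^2=5\varepsilon^2$.

On a request, take steps until (T2) gives its certificate or $f_0>1/4$. In the latter case, stop. We always have $f_0\le1$, so $\Phi\ge-16m$. Insertions raise $\Phi$ by $O(m\log N)$ in total. Hence only $\tilde O(m)$ circulations are added, with $\tilde O(m)$ reports.

Also $\sum_e\psi_e(f_e)=O(m\log N)$, so the total violation of the constraints $0\le f_e\le u_e$ is $O(\delta m\log N)\le1/8$. If $f_0>1/4$, every cut therefore has capacity at least $1/8$.

*Extracting a cut.* Suppose instead that (T2) gives its certificate and $f_0\le1/4$. For $e=(v,w)$, write $\nabla\varphi_e=\varphi(w)-\varphi(v)$. Consider the constraints
$$|\bar\gamma_e-\nabla\varphi_e|\le q\bar\ell_e\qquad(e\text{ in the spanner}).$$
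The certificate excludes negative cycles, so (T4) solves them in time $\tilde O(N)$.

Any other arc $e$ forms a cycle with a spanner path of length at most $\chi\bar\ell_e$. Applying the certificate to this cycle gives
$$|\bar\gamma_e-\nabla\varphi_e|\le q(1+\chi)\bar\ell_e+q\chi\bar\ell_e\le\bar\ell_e/4 .$$
By (4), every arc satisfies $|\gamma_e-\nabla\varphi_e|\le\ell_e/2$.

The return arc now gives $\Pi:=\varphi(t)-\varphi(s)\ge8m$. An ordinary arc satisfies $-2a_e\le\nabla\varphi_e\le2b_e$, and hence
$$u_e(\nabla\varphi_e)_+-f_e\nabla\varphi_e=(u_e-f_e)(\nabla\varphi_e)_++f_e(-\nabla\varphi_e)_+\le2 .$$
Conservation gives $\sum_ef_e\nabla\varphi_e=f_0\Pi$, summed over ordinary arcs. Thus
$$\sum_eu_e(\nabla\varphi_e)_+\le f_0\Pi+2m\le\Pi/2.$$
Clipping $(\varphi(t)-\varphi)/\Pi$ to $[0,1]$ gives (3). ∎

**Lemma 5 (Search).** *Consider a network consisting of $P\subseteq\Omega$, two possibly new terminals, the free arcs inside $P$, and $\tilde O(N)$ bounded arcs. Let $m_P$ count its listed and bounded arcs. Given $F$ and $T$, a search uses at most $T$ queries and $(m_P+gTN)N^{o(1)}$ further time. With high probability it has one of two outcomes.*

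1. *It succeeds: the listed and bounded arcs now carry a flow of value $F/8$.*
2. *It returns $T$ cuts. The bounded arcs leaving each have total capacity at most $2F/3$. No initially listed arc of the network leaves any of them, and every other free arc of the network leaves at most one.*

*Proof.* Apply Lemma 4, giving listed arcs capacity $5NF$. Suppose a request returns $y$. By (3), the level sets $\{y>c\}$, for $0\le c<1$, have average capacity at most $F/2$.

Discard the level sets that occur on an interval of length less than $1/(8N)$. These intervals have total length at most $1/4$. Every remaining set has capacity at most $4NF$, so no listed arc leaves it. One of them, say $S$, has capacity at most $2F/3$. A sweep over the bounded arcs finds it.

The pair $(S\cap P,P\setminus S)$ is admissible. Query it, then list and insert the answers. These arcs cannot leave a later cut. Repeat up to $T$ times. By Lemma 3, only $\tilde O(gTN)$ arcs are inserted. ∎

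Call $P$ *small* if $|P|\le N/g$. For a small set we list all internal free arcs directly and replace the search by (T1). Outcome 2 then consists of one cut, which no free arc of the network leaves.

### C. Splitting or linking

A *token* is an object placed at a vertex. Several tokens may share a vertex. Fix $J=\lceil C\log^2N\rceil$ for a large constant $C$, and put $\beta=1/(40J)$.

**Lemma 6 (Split or class).** *Let $Z$ be a set of $p$ tokens in $P$, where $1\le p\le2N$, and let $\rho>0$ be polynomially bounded. Using $O(J\log N)$ searches and static flow computations inside $P$, and $\tilde O(p)$ further time, one obtains with high probability one of the following.*

**Split.** *A set $S\subset P$, chosen uniformly from the cuts of one search. The smaller number $k$ of tokens on its two sides satisfies*
$$k\ge\beta p/3,\qquad\sum_{e\text{ bounded, from }S\text{ to }P\setminus S}\lfloor u_e/\rho\rfloor\le2k .\tag{5}$$

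**Class.** *A set $Y\subseteq Z$ with $|Y|\ge p/2$, and at most $Jp$ directed links between vertices of $P$, with two properties.*

- *(a) One can simultaneously send $\rho$ units from the tail to the head of every link, using listed and bounded arcs inside $P$, with congestion $O(J\log N)$.*
- *(b) Suppose each token of $Y$ sends at most one unit and receives at most one unit, to and from prescribed tokens of $Y$. This demand can be routed on walks of at most $2J$ links, with load at most 2 on each link.*

*Proof.* We construct $J$ permutations of $Z$. They define a walk that, at step $j$, either stays put or follows the $j$th permutation, each with probability $1/2$. Let $\mathsf P(a,b)$ be the doubly stochastic transition matrix of the steps built so far. Put
$$v_b=\mathsf P(\cdot,b)-\mathbf 1/p,\qquad\mathcal E=\sum_b\|v_b\|^2 .$$

*Constructing a permutation.* Draw a random sign vector $\xi$. Compute $x_b=\langle v_b,\xi\rangle$ by applying the previous steps to $\xi$. Divide the tokens into equal lower and upper halves according to $x$. If $p$ is odd, the median token is a fixed point. We match each half to the other as follows.

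Suppose $r>\beta p$ sending tokens remain unmatched. Give each a unit arc from a new source, and give each unmatched receiver a unit arc to a new sink. Give the bounded arcs inside $P$ capacities $\lfloor u_e/\rho\rfloor$, and search with target $r$.

If the search succeeds, an integral maximum flow matches at least $r/8$ more tokens. Otherwise choose one of its cuts uniformly and stop. That cut has bounded capacity at most $2r/3$, including the terminal arcs. Each side therefore holds at least $r/3$ tokens, which gives (5).

After $O(\log N)$ successes, at most $\beta p$ senders remain in each direction. Complete the permutation $\pi$ with arbitrary *fake* moves between the halves. The other moves are the links, and their flows establish (a).

*Mixing.* The step $\pi$ lowers $\mathcal E$ by $\frac14\sum_b\|v_b-v_{\pi(b)}\|^2$. Since $\pi$ exchanges the halves and $\sum_bx_b=0$,
$$\sum_b(x_b-x_{\pi(b)})^2\ge2\sum_b(x_b-\operatorname{median}x)^2\ge2\sum_bx_b^2 .$$
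The sum $\sum_bx_b^2$ has mean $\mathcal E$ and second moment at most $3\mathcal E^2$. By Paley–Zygmund, it is at least $\mathcal E/2$ with probability at least $1/12$. By Hoeffding's inequality, with high probability all pairs satisfy $(x_a-x_b)^2\le O(\log N)\|v_a-v_b\|^2$.

Thus, with constant probability and for every possible $\pi$, the step multiplies $\mathcal E$ by $1-\Omega(1/\log N)$. Initially $\mathcal E<p$. After $J$ steps, with high probability $\mathcal E\le(10p)^{-2}$, so every entry of $\mathsf P$ is at most $1.1/p$.

*Choosing the class.* Let $\mathsf P'\le\mathsf P$ count only trajectories without fake moves. The entries of $\mathsf P-\mathsf P'$ sum to at most $J\beta p=p/40$. Let $Y$ contain the tokens whose row and column sums in $\mathsf P'$ are both at least $0.9$. These sums take $\tilde O(p)$ time to compute, and $|Y|\ge p/2$.

For $a,b\in Y$,
$$\sum_z\min\{\mathsf P'(a,z),\mathsf P'(z,b)\}\ge0.9+0.9-1.1=0.7 .$$
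Route the demand from $a$ to $b$ through the tokens $z$ in proportion to these minima. Split each of the two legs among trajectories without fake moves, in proportion to their probabilities.

Summed over the whole demand, each trajectory carries at most $1/0.7$ times its probability in each leg. The trajectories using a given link have total probability at most $1/2$, summed over all starting tokens. The load on a link is therefore at most $1/0.7<2$, proving (b). ∎

## VI. Exact Flows from Few Listed Arcs

Lemma 5 succeeds quickly if some maximum flow places little load on unlisted arcs. We create this situation by building vertex orders in which the flow seldom makes long jumps, and then listing the short jumps.

**Proposition 7 (One phase).** *Let an instance have maximum flow value $F^*\ge1$. With $\tilde O(g)$ queries and $N^{2+o(1)}/g$ further time, one can find an integral flow whose value is at least $F^*/48$ with probability at least $1/3$.*

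*Proof.* **Parameters.** Let $\lambda_0$ be the total capacity of the bounded arcs. Put
$$L=\lceil\log_2(\lambda_0N)\rceil,\qquad R=\lceil\log_2(4N)\rceil,\qquad \zeta=\lceil3R/\beta\rceil .$$
Choose an integer $K\ge16R$ such that $KN/4$ exceeds the number of bounded arcs plus $4JNRL$. An integer $h\ge32JR$ will be fixed below. All of $L,R,\zeta,K,h$ are polylogarithmic in $N$. Searches in a set $P$ that is not small use
$$T_P=\lceil4gL\zeta|P|/N\rceil .$$

Run the following pass $R$ times, retaining all listed and added arcs.

**Algorithm 1: One pass.**

1. Let $\tau:\Omega\to\{1,\dots,N\}$ be a topological order of the free arcs. Let $B$ contain all bounded arcs, and set $\lambda=\lambda_0$.
2. Perform $L$ *levels*, each as follows.
   - Place $\lceil w(v)/\lambda\rceil$ tokens at each vertex $v$, where $w(v)$ is the total capacity of the arcs of $B$ with tail $v$.
   - Start a recursion with $\Omega$ and all tokens. A call $(P,Z)$ is a leaf if $Z$ is empty. Otherwise apply Lemma 6 with $\rho=\lambda/K$. After a split, recurse on both sides with their tokens. After a class $Y$, recurse on $(P,Z\setminus Y)$.
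   - Update $\tau$ by placing $P\setminus S$ before $S$ at each split and keeping the old order inside each leaf.
   - Replace $B$ by the set of bounded arcs that go from $S$ to $P\setminus S$ at some split.
   - Add every link of this level as a bounded arc of capacity $2\lambda/h$, called a *shortcut*. Then halve $\lambda$.
3. List all free arcs $(v,w)$ with $|\tau(v)-\tau(w)|\le N/g$.

**Sizes and capacities.** We show inductively that the total capacity of $B$ satisfies $u(B)\le\lambda N$. If this holds at the start of a level, there are at most $2N$ tokens.

Each call multiplies the token count by at most $1-\beta/3$, and a class at least halves it. Hence a vertex lies in at most $\zeta$ nonleaf calls, of which at most $R$ produce classes. The classes partition the tokens, so the level adds at most $4JN$ shortcuts. In particular, there are never more than $KN/4$ bounded arcs.

A token lies on the side with fewer tokens at most $R$ times, and an arc crosses at most one split. By (5), the new set $B$ has capacity at most
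$$\rho\,(4NR+KN/4)\le\lambda N/2 .$$
This preserves the invariant. The shortcuts of all passes have total capacity at most $16JRN\lambda_0/h\le\lambda_0N/2$, so the invariant also holds at the start of each pass. At the end of a pass, $u(B)\le1$.

**Removing shortcuts.** By Lemma 6(a), the shortcuts of one level can be routed at full capacity through listed and older bounded arcs with congestion $O(KRJ\log N/h)$. Choose $h$ to make this at most $1/(RL)$.

Consider a cut that no listed arc leaves at the end of the phase. Each level multiplied its bounded capacity by at most $1+1/(RL)$. All levels together multiplied it by less than 3. By max-flow min-cut, deleting the shortcuts reduces the maximum flow on listed and bounded arcs by a factor of at most 3.

**A flow for the analysis.** A *routing* is a weighted family of $s$–$t$ walks of total weight $F^*$ that respects the capacities. Write $f_e$ for its load on $e$, counting repeated traversals. Its *volume* is its total load on unlisted free arcs. Initially, take simple paths, with volume at most $NF^*$. The algorithm does not know this routing.

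After each level, modify the routing as follows. Random choices here mean splitting a walk's weight, so the result is determined by the algorithm's history.

Mark each traversal of an arc of the old set $B$ with a uniformly chosen token at its tail. Each token marks weight at most $\lambda$. Process the classes one at a time. If a walk has more than $2h$ marks from a class $Y$, choose uniformly one of its first $h$ such marks and one of its last $h$. Delete the subwalk between the tails of these two traversals.

Each token must now send and receive at most $\lambda/h$ to bridge the gaps. Lemma 6(b) supplies the bridges within the new shortcuts' capacities. Afterwards, each walk has at most $2h$ marks and $2J$ new shortcut traversals belonging to each class. No load on an older arc has increased.

**Backward length.** For $e=(v,w)$, let $\operatorname{back}(e)=(\tau(v)-\tau(w))_+$, and define
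$$\Lambda=\sum_{e\notin B}f_e\operatorname{back}(e).$$
Condition on the history before a pass, and let $U$ be the volume at that time. The pass begins with $\Lambda=0$. Every set $P$ in a level's recursion is an interval of the new order. An arc contributing to the new value of $\Lambda$ is of one of three kinds.

1. *An older arc inside a leaf and outside the old $B$.* Its orientation in the order is unchanged, and its length has not increased. These arcs contribute at most the old $\Lambda$.

2. *A new shortcut, or an arc of the old $B$ inside a leaf.* Each traversal belongs to a class, and both its ends lie in the set $P$ that produced that class. The sizes of these sets sum to at most $RN$. The total contribution is at most $(2h+2J)RNF^*$.

3. *A free arc from $S$ to $P\setminus S$ at a split.* Its length is at most $|P|$, and $P$ is not small. Let $U_P$ be the volume inside $P$ at the start of the level. The set $S$ was uniform among the $T_P$ cuts of Lemma 5. Conditional on everything before that choice, the expected contribution is at most $|P|U_P/T_P$. Since $\sum_PU_P\le\zeta U$, the expected total is at most $NU/(4gL)$.

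At the end of the pass, therefore,
$$\mathbb E\Lambda\le\frac{NU}{4g}+\tilde O(N)F^* .\tag{6}$$
If a high-probability subroutine fails, we set the analyzed quantities to zero from then on. This preserves the expectation bounds, and we account for such failures below.

The final set $B$ adds at most $N\le NF^*$ to the backward length. The forward length of a walk exceeds its backward length by at most $N$. The routing thus has total length at most $2\Lambda+3NF^*$.

After step 3, every unlisted free arc has length greater than $N/g$. By (6), the new volume $U'$ satisfies
$$\mathbb EU'\le U/2+\tilde O(g)F^* .$$
After $R$ passes, the expected volume is at most $WF^*$ for a known integer $W=\tilde O(g)$. By Markov's inequality, the volume is at most $2WF^*$ with probability at least $1/2$.

**Finding the flow.** Run Lemma 5 on the whole network with $T=6W+1$, once for each power of two $1\le F\le\lambda_0$. One target satisfies $F^*/2<F\le F^*$.

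For that target, the routing sends at least $F^*/3$ out of each returned cut on initially unlisted free arcs. No such arc leaves two of the cuts. Volume at most $2WF^*$ therefore permits at most $6W$ cuts, so the search succeeds.

The listed and bounded arcs then carry $F^*/16$. Without the shortcuts they carry $F^*/48$, and (T1) finds such a flow. Including subroutine failures, this happens with probability at least $1/3$.

**Cost.** In each level, the nonleaf calls satisfy $\sum_P|P|\le\zeta N$. Hence the sets that are not small satisfy $\sum_PT_P=\tilde O(g)$, and the phase makes $\tilde O(g)$ queries. They list $\tilde O(g^2N)$ arcs.

The maximal small sets of a level are disjoint, so listing their arcs costs $O(N^2/g)$. The sample and step 3 have the same cost. Every arc takes part in polylogarithmically many searches and flow computations. Since $g^2N\le N^2/g$, the time bound follows. ∎

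**Theorem 8 (Batched maximum flow).** *Maximum flows and minimum cuts of all $Q$ instances can be computed by a zero-error randomized algorithm in expected time*
$$N^{o(1)}\left(\frac{QN^2}{g}+g^2\,\mathrm{MM}(N,N/g,Q)\right).\tag{7}$$

*Proof.* Apply Proposition 7 repeatedly to each residual network. After each augmentation, use (T1) to make the support on free arcs a forest. The residual network then consists of the same free arcs and $O(N)$ bounded arcs, so it is again an instance. Its maximum flow value is a polynomially bounded integer. With high probability, that value is zero after $O(\log N)$ phases.

Run the instances together. Advance each to its next query, and answer the pending queries by Lemma 3. There are $\tilde O(g)$ such rounds, which gives (7).

To find a minimum cut, solve a second instance. Give every bounded residual arc of positive capacity the capacity $N+1$, and join every vertex to a new sink by a unit arc. A maximum flow saturates exactly the unit arcs of the vertices reachable from $s$.

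Check that this set contains $s$, omits $t$ and has no outgoing residual arc. One more matrix product checks the free arcs for all instances. A passed check proves optimality. Restart if a check fails or the time bound is exceeded. ∎

## VII. Exact Curvature and Its Complexity

### A. Pairwise and hyperedge curvature

**Theorem 9 (Main theorem).** *Fix an integer $D$. Suppose we are given an integer-valued metric on $n$ points and $Q\le n^{O(1)}$ pairs of probability measures. Assume that each measure has polynomially bounded masses and that the union of the supports of each pair has diameter at most $D$.*

*For every $1\le g\le n^{1/3}$, all $Q$ distances $W_1$ can be computed exactly, with zero error, in expected time (7) with $N=n$. In particular, the time is*
$$O(n^{3.71})\quad\text{if }Q\le n^2,\qquad\qquad O(Qn^{1.75})\quad\text{if }Q\ge n .$$

*Proof.* We use the closure reduction of [6], [10], arranged so that its free arcs do not depend on the measures. Take vertices $(v,i)$ for $v\in X$ and $1\le i\le D$. Add a free arc $(u,i)\to(v,j)$ whenever $j<i$ and $j\le i-d(u,v)$. This digraph is acyclic. Its sets with no outgoing arc are exactly
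$$S_\phi=\{(v,i):i\le\phi(v)\},$$
where $\phi:X\to\{0,\dots,D\}$ is 1-Lipschitz.

For a pair $\mu,\nu$, put $\sigma=\mu-\nu$. Add arcs $s\to(v,i)$ of capacity $\sigma_+(v)$ and $(v,i)\to t$ of capacity $\sigma_-(v)$. The cut $\{s\}\cup S_\phi$ has capacity
$$D\sum_v\sigma_+(v)-\sum_v\sigma(v)\phi(v).$$

By Kantorovich duality, $W_1$ is the maximum of $\sum_v\sigma(v)\phi(v)$ over 1-Lipschitz functions on the supports. The constraints are integral difference constraints, so an integral optimum exists. Shift its minimum to zero. Its values then lie in $[0,D]$, and $v\mapsto\max_u(\phi(u)-d(u,v))_+$ extends it to $X$. Consequently
$$W_1(\mu,\nu)=D\sum_v\sigma_+(v)-\text{maximum flow value}.$$
Clear denominators and apply Theorem 8.

For $Q\le n^2$, take $g=n^{0.3}$. Convexity and (2) give
$$\omega(1,0.7,2)\le\tfrac12\omega(1,0.4,1)+\tfrac12\omega(1,1,3)<3.106 .$$
The two exponents in (7) are at most $3.7$ and $3.706$.

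For $Q\ge n$, use batches of $n$ pairs and $g=n^{0.26}$. Convexity gives $\omega(1,0.74,1)<2.217$, so each batch costs $n^{2.74+o(1)}$. ∎

**Corollary 10 (Hypergraph curvature and screening).** *Let a hypergraph have $n$ vertices. Suppose each $\mu_x$ is supported on $N(x)\cup\{x\}$ and has polynomially bounded masses. The curvatures of all adjacent pairs, and the mean and maximum curvatures of all hyperedges, can be computed exactly in expected time*
$$O\Bigl(n^{3.71}+\sum_{e\in E}|e|^2\Bigr).$$

*Proof.* Construct the adjacency graph and compute the metric $\min\{d,3\}$ in $O(n^3)$ further time. It agrees with $d$ on the supports of each adjacent pair. Apply Theorem 9 with $D=3$, then aggregate. ∎

This determines the curvature-threshold subhypergraphs of [5] for every threshold.

The mass condition always holds for Equal-Nodes walks with fixed rational laziness. It holds for Weighted-Edges walks if $|E|\le n^{O(1)}$, and for Equal-Edges walks if hyperedge sizes are also bounded.

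For arbitrary masses, fix an integer $c$ and round to multiples of $n^{-c-1}$, preserving total mass and without enlarging supports. Each transport distance changes by at most $4n^{-c}$. This gives curvature lower bounds with error at most $8n^{-c}$ in the same time.

### B. Limits on further acceleration

**Proposition 11.** *Consider the exact curvatures of all edges under the uniform non-lazy walk.*

1. *Time $T(n)$ on $n$-vertex graphs gives 4-clique detection in time $T(O(n))+O(n^3)$.*
2. *Time $O(m^{2-\delta})$ on $m$-edge graphs, with $0<\delta<1$, solves Orthogonal Vectors for $n$ binary vectors of dimension $k$ in time $O((nk)^{2-\delta})$.*

*Proof.* (1) We may assume the input graph has four parts $X,Y,U,V$ of size $n$. Keep its $X$–$U$, $Y$–$V$ and $U$–$V$ edges. Complement its $X$–$V$ and $Y$–$U$ edges, and make $X\cup Y$ a clique.

Add sets $P,P'$ of size $3n+1$, joined completely to $U,V$ respectively. Join each $x\in X$ to enough vertices of $P$ that it has exactly $3n+1$ neighbors in $U\cup V\cup P$. This uses at least $n+1$ vertices of $P$. Do the same for $Y$ and $P'$. Finally add a universal vertex.

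Fix $x\in X$ and $y\in Y$. Both have degree $5n+1$, and all distances are at most 2. Put $A=N(x)\setminus N(y)$ and $B=N(y)\setminus N(x)$. Write $\operatorname{mat}$ for the maximum matching size between two sets. Then
$$(5n+1)W_1(\mu_x,\mu_y)=2|A|-\operatorname{mat}(A,B).$$

We can match $x$ and $B\cap U$ into $A\cap P$, and match $y$ and $A\cap V$ into $B\cap P'$. Every $A$–$B$ edge avoiding $x$, $y$, $B\cap U$ and $A\cap V$ joins $A\cap U$ to $B\cap V$. Hence
$$\operatorname{mat}(A,B)=2+|B\cap U|+|A\cap V|+\operatorname{mat}(A\cap U,B\cap V).$$

The sets $A\cap U$ and $B\cap V$ are the original common neighborhoods of $x,y$ in $U$ and $V$. An original edge $xy$ therefore lies in a 4-clique exactly when the last term is positive. All the set sizes take $O(n^3)$ time to compute.

(2) By duplication, assume both vector families have size $n$ and every vector in the first occurs at least twice. Make a vertex for each vector and each coordinate, and join each vector to its nonzero coordinates. Join a hub $x$ to every vector of the first family. For each vector $b$ of the second, add a path $x,y_b,b$.

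Transport from $\mu_x$ to $\mu_{y_b}$ sends to $b$ the mass of the $n$ neighbors of $x$ nearest to $b$. The rest goes to $x$ at unit cost. Among the neighbors of $x$, the vertex $y_b$ is at distance 1 from $b$, the nonorthogonal vectors are at distance 2, and all others are at distance 3. Because of the duplication, $W_1=3/2-1/(2n)$ exactly when $b$ has no orthogonal partner. ∎

## VIII. Discussion and Limitations

The two improvements have different costs. Theorem 1 keeps linear time per pair and widens the scope of the bound, but it has the same error in the original setting. Theorem 9 removes the error at an amortized cost of $O(n^{1.71})$ per pair on dense networks.

Exactness at linear cost per pair would detect 4-cliques in cubic time, whereas the standard bound is $n^{\omega(1,1,2)+o(1)}$ [28]. The optimal exponent remains open. Better matrix multiplication improves (7) directly, down to $n^{11/3+o(1)}$ at best.

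The exact algorithm is an asymptotic result and has not been implemented. It relies on fast matrix multiplication and complex dynamic data structures, and it stores many instances at once. It offers no gain on very sparse graphs, where Proposition 11(2) gives a separate obstacle. Barycentric hyperedge curvature is not covered.

## IX. Conclusion

The Kang–Park bound is a special case of a sharp weighted-median inequality valid in every metric space. On dense graphs and hypergraphs, its error can be removed in truly subquartic total time, because the transport problems share one metric and each needs to list only a small part of it.
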